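# Sharp growth conditions for a multistep Mann-type extragradient method with infinitely many equilibrium and inclusion constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistep Mann-type extragradient algorithm of Ceng et al. solves a system of hierarchical variational inequalities subject to finitely many equilibrium problems and variational inclusions, whose resolvent steps it composes. We determine how far the finiteness can be removed. Let countably many constraints be arranged in a fixed linear order, and let the $n$th iteration compose $m_n\uparrow\infty$ of them, with viscosity weight $\epsilon_n$. Assume that the system is solvable, that the step sizes and Mann weights satisfy their upper restrictions with a uniform margin, and that $1/\epsilon_{n+1}-1/\epsilon_n$ is bounded above. For every order we find the necessary and sufficient condition on $m_n$ for strong convergence with all data and all enumerations of the constraints. In infinite-dimensional Hilbert space there is no condition for ordinals below $\omega^2$ and for the types $k+\omega^*$ and $\omega+\omega^*$. The condition is $m_n\epsilon_n=O(1)$ for the remaining well-orders and $m_n\epsilon_n\to0$ for all other orders. We also settle finite dimensions at least two, and affine constraint sets. In particular, the original algorithm converges with both families infinite, at any rate of growth, whereas running both families backwards can destroy convergence in the plane.

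## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. For $A:C\to H$, the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$ is written $\mathrm{VI}(C,A)$. Two further kinds of constraint concern us. A generalized mixed equilibrium problem (GMEP) asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C,\tag{1.1}$$
and a variational inclusion asks for $x\in C$ with
$$0\in Bx+Rx.\tag{1.2}$$

Ceng et al. [1] considered the common solution set $\Omega$ of $M$ problems (1.1), $N$ problems (1.2), a variational inequality, and the fixed point problems of a strict pseudocontraction and of infinitely many nonexpansive mappings. Over this set they posed the following system of hierarchical variational inequalities (SHVI): find $x^*\in\Omega$ with
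$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.3}$$
Each iteration of their algorithm begins with a *sweep* through the $M$ equilibrium steps and then the $N$ inclusion steps. An extragradient step [2], a Mann step and a viscosity step of weight $\epsilon_n$ follow. They proved strong convergence when (1.3) is solvable, $\{Sx_n\}$ is bounded and $\|x_n-x_{n+1}\|\to0$.

One family in this theorem is infinite and two are finite, so it is natural to let $M$ and $N$ grow with $n$. The proof then fails at [1, (3.26), (3.27)], where the displacement of a sweep is bounded by the sum of its steps. The difficulty is real: a long chain of projections can carry a point far along a sphere with almost no loss of norm.

Earlier treatments of countable families avoid such chains. The $W$-mappings of Shimoji and Takahashi [3] average with the input at every level, and Sulaver [4] recently allowed much more general weights in them. Uba [5, 6] treats countably many equilibrium problems and other constraints by activating one of each kind per iteration. The abstract viscosity theorem of Aoyama and Kohsaka [7] assumes a joint demiclosedness property of the iterated mappings, which for long sweeps is the point in question.

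We keep the sweep and let it grow. The answer depends on the order type in which the constraints are arranged, and three different growth conditions occur. Theorem 3.1 gives the convergence results and Theorem 3.2 the counterexamples. Under the margin condition (C7) and the regularity condition (3.9) on $\epsilon_n$, they match for every countably infinite linear order when $\dim H\ge2$ (Theorem 3.3). The arrangement in [1] leads to the type $\omega+\omega$, which needs no growth condition. The same holds for any finite number of infinite families swept in succession. For infinitely many such families it holds in finite dimension and fails in infinite dimension. We know of no earlier classification of this kind.

Three ingredients are borrowed. That viscosity methods can be analyzed without assuming $\|x_n-x_{n+1}\|\to0$ is known from Maingé [8]. Our comparison of weak limits descends from Opial [9] and from the study of unrestricted products [10, 11]. Turning a vector by many nearly parallel projections is a classical device, used for instance in [12, 13].

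## 2 Preliminaries

We write $I$ for the identity and $\rightharpoonup$ for weak convergence. Along a free ultrafilter on $\mathbb N$, every bounded real sequence has a limit and every bounded sequence in $H$ has a weak limit. We shall use the identity
$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2.\tag{2.1}$$

### 2.1 Nonexpansive type mappings

A mapping $T:C\to C$ is a $\xi$-strict pseudocontraction, $0\le\xi<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$
By (2.1), for $0<s\le1-\xi$ the mapping $Q=(1-s)I+sT$ satisfies
$$\|Qx-Qy\|^2\le\|x-y\|^2-s(1-\xi-s)\|(I-T)x-(I-T)y\|^2.\tag{2.2}$$
In particular, $Q$ is nonexpansive and $T$ is Lipschitzian.

Given nonexpansive mappings $T_k:C\to C$ and weights $\lambda_k\in(0,b]$ with $b<1$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$

**Lemma 2.1** ([3]; see also [1, Section 2.1]) *If the $T_k$ have a common fixed point, then $W_n$ converges uniformly on bounded sets to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_k\operatorname{Fix}(T_k)$.*

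For a common fixed point $p$, (2.1) also gives
$$\|W_nx-p\|^2\le\|x-p\|^2-\tfrac{1-\lambda_1}{\lambda_1}\|x-W_nx\|^2.\tag{2.3}$$

**Lemma 2.2** ([14]) *Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Let $0<\mu<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-\epsilon\mu F$ is $(1-\epsilon\tau)$-Lipschitzian for $0<\epsilon\le1$.*

The next lemma is Opial's argument. For $b_n=a_n$ it is the demiclosedness principle.

**Lemma 2.3** *Let $Q:C\to H$ be nonexpansive and let $\{a_n\},\{b_n\}\subset C$ be bounded. Suppose that, along an ultrafilter, $a_n\rightharpoonup x$, $b_n\rightharpoonup x$, $\lim\|a_n\|=\lim\|b_n\|$ and $Qa_n-b_n\to0$. Then $Qx=x$.*

*Proof* The hypotheses give $\lim\|a_n-x\|=\lim\|b_n-x\|$, and
$$\lim\|b_n-x\|^2+\|x-Qx\|^2=\lim\|Qa_n-Qx\|^2\le\lim\|a_n-x\|^2.\qquad\square$$

### 2.2 Monotone operators and equilibrium problems

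Let $R$ be maximal monotone with domain in $C$. Let $B:C\to H$ be $\eta$-inverse-strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$. For $0<r<2\eta$, the mapping $J^r=(I+rR)^{-1}(I-rB)$ is a nonexpansive self-mapping of $C$. Its fixed point set is the closed convex solution set $Z$ of (1.2).

**Lemma 2.4** *For $a\in C$, $q\in Z$ and $0<r'\le r<2\eta$,*
$$\|J^ra-q\|^2\le\|a-q\|^2-\Big(1-\frac r{2\eta}\Big)\|a-J^ra\|^2,\qquad\|a-J^{r'}a\|\le2\|a-J^ra\|.$$

*Proof* Put $d_0=a-q$, $d_1=d_0-r(Ba-Bq)$, $d_2=J^ra-q$ and $c=2\eta/r-1$. Inverse-strong monotonicity and firm nonexpansiveness of the resolvent give
$$\|d_0\|^2-\|d_2\|^2\ge c\|d_0-d_1\|^2+\|d_1-d_2\|^2\ge\tfrac c{1+c}\|d_0-d_2\|^2.$$
This is the first inequality. Next let $a'=J^ra$. The resolvent of $R+Ba$ with parameter $r'$ maps $a$ to $J^{r'}a$, and maps $a'+(r'/r)(a-a')$ to $a'$. Hence $\|J^{r'}a-a'\|\le\|a-a'\|$, which gives the second. $\square$

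GMEPs fit into this framework. Under the hypotheses of [1], $\Theta(x,y)+\Theta(y,x)\le0$, and for all $x\in H$ and $r>0$ there is a point $z=T_r^{(\Theta,\varphi)}x\in C$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C;$$
see [1, Proposition 2.6]. For $z\in C$ with $\varphi(z)<\infty$, put
$$Rz=\{w:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle w,y-z\rangle\text{ for all }y\in C\}.$$
Adding two such inequalities shows that $R$ is monotone. Its resolvent is $T_r^{(\Theta,\varphi)}$, which is everywhere defined, so $R$ is maximal. Problem (1.1) is now (1.2), and the equilibrium step of [1] is $J^r$. We may therefore speak of inclusions only.

**Lemma 2.5** ([2]; see [1, (3.8)]) *Let $A:C\to H$ be monotone and $L$-Lipschitzian, and let $p\in\mathrm{VI}(C,A)$, $v\in C$ and $0<\nu<1/L$. Put $y=P_C(v-\nu Av)$ and $t=P_C(v-\nu Ay)$. Then $\|t-y\|\le\|v-y\|$ and*
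$$\|t-p\|^2\le\|v-p\|^2-(1-\nu^2L^2)\|v-y\|^2.$$

### 2.3 Ordered sets

For a linearly ordered set $(\Gamma,\prec)$, the reversed order is denoted by $\Gamma^*$. The type of $\mathbb N$ is $\omega$, and a sum of types places its terms from left to right. Thus $\omega^*+\omega$ is the type of $\mathbb Z$, and $\omega^2=\omega+\omega+\cdots$. An ordinal below $\omega^2$ is a finite sum of terms that are finite or equal to $\omega$.

We say that $\Gamma$ *contains* a type if some subset has that type. Every infinite ordered set contains $\omega$ or $\omega^*$, and $\Gamma$ is well ordered exactly when it does not contain $\omega^*$. A *cut* is an initial segment of $\Gamma$, possibly $\emptyset$ or $\Gamma$. We put $X_i=\{j:j\prec i\}$.

**Lemma 2.6** *If neither $\Gamma$ nor $\Gamma^*$ is well ordered, then $\Gamma$ has type $\omega+\omega^*$, or contains $\omega^*+\omega$, or contains $\omega+1+\omega^*$.*

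*Proof* Suppose that $\Gamma$ contains neither of the last two types. Take a strictly increasing sequence $\{a_k\}$ and a strictly decreasing sequence $\{b_k\}$. Every $a_k$ precedes every $b_l$, since otherwise two tails would form $\omega^*+\omega$. No element lies between the two sequences. So each $i\in\Gamma$ precedes some $a_k$ or follows some $b_l$.

In the first case $X_i$ is finite. Indeed, a decreasing sequence in $X_i$ would form $\omega^*+\omega$ with a tail of $\{a_k\}$, and an increasing one would form $\omega+1+\omega^*$ with $i$ and $\{b_l\}$. Symmetrically, in the second case $i$ has finitely many successors. Hence $\Gamma$ has type $\omega+\omega^*$. $\square$

### 2.4 Technical lemmas

**Lemma 2.7** ([15]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+s_nb_n+t_n$, where $s_n\in(0,1]$, $\sum s_n=\infty$, $\limsup b_n\le0$, $t_n\ge0$ and $\sum t_n<\infty$. Then $a_n\to0$.*

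All hyperplanes below are closed and pass through the origin.

**Lemma 2.8** *Let $E\subset H$ be an infinite-dimensional linear subspace. Let $a,b,q\in E$ satisfy $\|a\|=\|b\|$ and $\langle a-b,q\rangle=0$. For every $k\ge2$ there are $k$ hyperplanes, containing $q$ and having normals in $E$, whose projections satisfy*
$$\|P_k\cdots P_1a-b\|\le\pi^2\|a\|/k,\qquad\|P_1\cdots P_kb-a\|\le\pi^2\|a\|/k.$$

*Proof* Write $a=c+a'$ and $b=c+b'$ with $c\in\mathbb Rq$ and $a',b'\perp q$. Then $\|a'\|=\|b'\|$. Choose a plane $E_0\subset E\cap q^\perp$ containing $a'$ and $b'$. Let $\theta\in[0,\pi]$ be the angle between them; if both vanish, give them an arbitrary common direction.

Take $k$ equally spaced directions in $E_0$, beginning with that of $a'$ and ending with that of $b'$. The $j$th hyperplane is spanned by the $j$th direction and $E_0^\perp$. The two products then give $c+\chi b'$ and $c+\chi a'$, where $\chi=\cos^{k-1}(\theta/(k-1))$. Finally, $1-\chi\le\theta^2/(2(k-1))\le\pi^2/k$. $\square$

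## 3 Main results

Let $\Gamma$ be a finite or countable linearly ordered set. The data are subject to the following hypotheses.

- **(H1)** For each $i\in\Gamma$, $R_i$ is maximal monotone with domain in $C$, and $B_i:C\to H$ is $\eta_i$-inverse-strongly monotone. The step sizes satisfy $r_{i,n}\in[a_i,b_i]\subset(0,2\eta_i)$. We put $Z_i=(B_i+R_i)^{-1}0$ and $J_{i,n}=(I+r_{i,n}R_i)^{-1}(I-r_{i,n}B_i)$.
- **(H2)** The mapping $A:C\to H$ is monotone and $L$-Lipschitzian, $T:C\to C$ is a $\xi$-strict pseudocontraction, $S:C\to C$ is nonexpansive, and $V:C\to H$ is a $\rho$-contraction with $\rho<1$. The objects $T_k,W_n,F,\mu,\tau$ are as in Section 2.1, and $0<\gamma\le\tau$.
- **(H3)** SHVI (1.3) has a solution $x^*$ over
$$\Omega=\bigcap_{i\in\Gamma}Z_i\cap\bigcap_k\operatorname{Fix}(T_k)\cap\mathrm{VI}(C,A)\cap\operatorname{Fix}(T).$$

Let $\Gamma_n\subset\Gamma$ be finite sets such that each $i\in\Gamma$ lies in $\Gamma_n$ for all large $n$, and put $m_n=|\Gamma_n|$. The *sweep* $\Pi_n$ applies the mappings $J_{i,n}$, $i\in\Gamma_n$, in increasing order of $i$. With $A_n=\alpha_nI+A$ and $x_1\in C$, the algorithm is
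$$\begin{cases}v_n=\Pi_nx_n,\\ y_n=P_C(v_n-\nu_nA_nv_n),\qquad t_n=P_C(v_n-\nu_nA_ny_n),\\ z_n=\beta_nW_nx_n+\gamma_nt_n+\sigma_nTt_n,\\ x_{n+1}=P_C\big[\epsilon_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\epsilon_n\mu F)z_n\big].\end{cases}\tag{3.1}$$
For finite $\Gamma=\Gamma_n$ this is the algorithm of [1]. Here $\alpha_n\ge0$, $\nu_n\in(0,1/L)$ and $\beta_n,\gamma_n,\sigma_n,\delta_n,\epsilon_n\in(0,1)$. We retain the parameter conditions of [1]:

- **(C1)** $\sum\alpha_n<\infty$;
- **(C2)** $0<\liminf\nu_n\le\limsup\nu_n<1/L$;
- **(C3)** $\beta_n+\gamma_n+\sigma_n=1$ and $(\gamma_n+\sigma_n)\xi\le\gamma_n$;
- **(C4)** $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\sigma_n>0$;
- **(C5)** $0<\liminf\delta_n\le\limsup\delta_n<1$;
- **(C6)** $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.

Where indicated, we also require a uniform margin:

- **(C7)** $\sup_ib_i/(2\eta_i)<1$ and $\liminf\big(\gamma_n-(\gamma_n+\sigma_n)\xi\big)>0$.

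**Theorem 3.1** *Assume (H1)–(H3) and (C1)–(C6). The sequence generated by (3.1) converges strongly to $x^*$ if*

- *(i) the type of $\Gamma$ is an ordinal below $\omega^2$.*

*If (C7) also holds, then each of the following is sufficient as well:*

- *(ii) $\Gamma$ has type $k+\omega^*$ with $k\ge0$ finite, or type $\omega+\omega^*$;*
- *(iii) $\Gamma$ is well ordered and $\sup m_n\epsilon_n<\infty$;*
- *(iv) $m_n\epsilon_n\to0$;*
- *(v) $\dim H<\infty$ and $\Gamma$ does not contain $\omega^*+\omega^*$;*
- *(vi) every $Z_i$ is an affine subspace, and (i) or (iii) holds for $\Gamma^*$;*
- *(vii) every $Z_i$ is an affine subspace, $\dim H<\infty$, and $\Gamma$ does not contain the type of $\mathbb Q$.*

*Proof* Put $p=x^*$ and $d_n=\|x_n-p\|$. The letter $K$ denotes constants independent of $n$.

*Step 1. Boundedness and a basic recursion.*

Let $\bar y_n,\bar t_n,\bar z_n$ be computed from $x_n$ as in (3.1), with $A$ in place of $A_n$. Put
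$$s_n=\frac{\sigma_n}{\gamma_n+\sigma_n}\le1-\xi,\qquad Q_n=(1-s_n)I+s_nT.$$
Then $\bar z_n=\beta_nW_nx_n+(1-\beta_n)Q_n\bar t_n$ and $\|v_n-p\|\le d_n$. By (2.1)–(2.3) and Lemma 2.5, the quantity $D_n=d_n^2-\|\bar z_n-p\|^2$ satisfies
$$\begin{aligned}D_n\ge{}&\beta_n\tfrac{1-\lambda_1}{\lambda_1}\|x_n-W_nx_n\|^2+\beta_n(1-\beta_n)\|W_nx_n-Q_n\bar t_n\|^2\\&+(1-\beta_n)\big[d_n^2-\|v_n-p\|^2+(1-\nu_n^2L^2)\|v_n-\bar y_n\|^2\big]\ge0.\end{aligned}\tag{3.2}$$
Moreover,
$$\|\bar y_n-p\|\le2d_n,\qquad\|y_n-\bar y_n\|\le\nu_n\alpha_n\|v_n\|,\qquad\|t_n-\bar t_n\|\le\|y_n-\bar y_n\|+\nu_n\alpha_n\|y_n\|.$$
Hence $\|z_n-\bar z_n\|\le K\alpha_n(1+d_n)$.

Put $V_n=\delta_nV+(1-\delta_n)S$, $g_n=\gamma V_np-\mu Fp$ and $c=\gamma(1-\rho)\inf\delta_n>0$. Then $x_{n+1}=P_C(p+h_n+\epsilon_ng_n)$, where
$$h_n=\epsilon_n\gamma(V_nx_n-V_np)+(I-\epsilon_n\mu F)z_n-(I-\epsilon_n\mu F)p.$$
Lemma 2.2 and $\gamma\le\tau$ give
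$$\|h_n\|\le\epsilon_n(\tau-c)d_n+(1-\epsilon_n\tau)\|z_n-p\|.\tag{3.3}$$
With $G=\sup\|g_n\|$, it follows that
$$d_{n+1}\le(1-c\epsilon_n)d_n+\epsilon_nG+K\alpha_n(1+d_n).$$
Thus $1+\max\{d_n,G/c\}$ increases at step $n$ by a factor of at most $1+K\alpha_n$. By (C1), $\{x_n\}$ is bounded.

Consequently $h_n=\bar z_n-p+O(\epsilon_n+\alpha_n)$. The two weights in (3.3) have sum at most one, so
$$\|h_n\|^2\le(1-c\epsilon_n)d_n^2-(1-\epsilon_n\tau)D_n+K\alpha_n.$$
Expanding $\|h_n+\epsilon_ng_n\|^2$, we obtain for large $n$
$$d_{n+1}^2\le(1-c\epsilon_n)d_n^2+\epsilon_n(\psi_n+K\epsilon_n)+K\alpha_n,\qquad\psi_n=2\langle g_n,\bar z_n-p\rangle-\frac{D_n}{2\epsilon_n}.$$

By Lemma 2.7 it suffices to show that $\limsup\psi_n\le0$. Suppose instead that $\psi_n\ge\psi>0$ for infinitely many $n$. On this set of indices,
$$D_n\le K\epsilon_n,\qquad2\langle g_n,\bar z_n-p\rangle\ge\psi.\tag{3.4}$$
Fix a free ultrafilter containing this set. All limits in $n$ are henceforth taken along it.

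Let $x$ be the weak limit of $x_n$. Put $s=\lim s_n\in(0,1-\xi]$ and $Q=(1-s)I+sT$. From (3.2), (3.4) and Lemma 2.5 we get $d_n^2-\|v_n-p\|^2=O(\epsilon_n)$ and
$$x_n-W_nx_n\to0,\qquad v_n-\bar y_n\to0,\qquad Qv_n-x_n\to0,\qquad\bar z_n-x_n\to0.\tag{3.5}$$

We shall prove that $x\in\Omega$. This will finish the proof, because $g_n$ converges strongly to a convex combination of $(\gamma V-\mu F)p$ and $(\gamma S-\mu F)p$. Then (1.3) gives $\lim\langle g_n,\bar z_n-p\rangle\le0$, contradicting (3.4).

The remaining argument does not involve $\alpha_n$ and is invariant under translations. We therefore assume $p=0$.

*Step 2. Weak limits inside the sweep.*

For a cut $X$, let $w_n(X)$ be the point reached from $x_n$ after the steps with indices in $X\cap\Gamma_n$. Let $w(X)$ be its weak limit. Thus $w(\emptyset)=x$ and $v_n\rightharpoonup w(\Gamma)$. Since $\|v_n\|\le\|w_n(X)\|\le\|x_n\|$,
$$\lim\|w_n(X)\|=d:=\lim d_n\qquad\text{for every cut }X.\tag{3.6}$$
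Let $\ell_n$ be the sum of the lengths of the steps in the sweep from $x_n$, and put $\ell=\lim\ell_n\in[0,\infty]$. Under (C7), Lemma 2.4 and the Cauchy–Schwarz inequality give, on the chosen indices,
$$\ell_n^2\le Km_n(\|x_n\|^2-\|v_n\|^2)\le Km_n\epsilon_n.\tag{3.7}$$

We claim the following.

- **(P1)** For each $i$, the point $w(i):=w(X_i)$ equals $w(X_i\cup\{i\})$ and belongs to $Z_i$. In particular, cuts that differ by finitely many elements have the same value of $w$.
- **(P2)** For cuts $Y_0\subset\dots\subset Y_k$, we have $\sum_j\|w(Y_{j+1})-w(Y_j)\|\le\ell$.
- **(P3)** Let $X\subset Y$ be cuts and suppose that $\operatorname{dist}(q,Z_i)\le\theta$ for all $i\in Y\setminus X$. Then $\langle w(Y)-w(X),q\rangle\ge-\theta\ell$, where $0\cdot\infty=0$.
- **(P4)** $\|w(\Gamma)\|\le\|x\|$. Under (C7), $w(\Gamma)=x$.

For fixed $i$, (3.6) and the first inequality of Lemma 2.4 show that the length of step $i$ tends to zero. By the second inequality, so does the residual of $w_n(X_i)$ for the step with the fixed size $a_i$. Lemma 2.3 now gives (P1). Property (P2) follows from weak lower semicontinuity of the norm.

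For (P3), consider a step from $a$ to $a'$ with index $i\in Y\setminus X$. Take $q_i\in Z_i$ with $\|q_i-q\|\le\theta$. From $\|a'-q_i\|\le\|a-q_i\|$ we obtain
$$2\langle a'-a,q\rangle\ge\|a'\|^2-\|a\|^2-2\theta\|a'-a\|.$$
Summing over these steps and using (3.6) proves (P3).

For (P4), note that $Qv_n\rightharpoonup x$ and $\|Qv_n\|\to d$ by (3.5). In $\|Qv_n-Qv_k\|^2\le\|v_n-v_k\|^2$, take the limit first in $n$ and then in $k$. This gives
$$2d^2-2\|x\|^2\le2d^2-2\|w(\Gamma)\|^2.$$
Under (C7) we have $s<1-\xi$. Applying (2.2) to $v_n$ and $0$ then gives $v_n-Tv_n\to0$. Hence $v_n-x_n\to0$, and $w(\Gamma)=x$.

*Step 3. In each case, $w(\Gamma)=x$ and $w(i)=x$ for all $i\in\Gamma$.*

(i) Choose cuts $\emptyset=Y_0\subset\dots\subset Y_k=\Gamma$ whose successive differences are finite or of type $\omega$. By (P1), $w(Y_j)=w(i)\in Z_i$ for all $i\in Y_{j+1}\setminus Y_j$. Applying (P3) with $q=w(Y_j)$ and $\theta=0$, we find
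$$\|w(Y_{j+1})\|^2\ge\|w(Y_j)\|^2+\|w(Y_{j+1})-w(Y_j)\|^2.$$
Summation and (P4) show that every $w(Y_j)$ equals $x$.

In the remaining cases (C7) holds, so $w(\Gamma)=x$ is already known.

(ii) Each element has finitely many predecessors or finitely many successors, and (P1) applies.

(iii) By (3.7), $\ell<\infty$. The cuts are well ordered by inclusion, and $w$ does not change from a cut to its successor.

Let $Y$ be a nonempty cut without a greatest element. By (P2), $w(X)$ converges strongly to some $q$ as $X$ increases to $Y$ through proper subcuts. Given $\theta>0$, for all sufficiently large $X\subsetneq Y$ we have $\|w(i)-q\|\le\theta$ on $Y\setminus X$. Thus (P1) and (P3) give $\langle w(Y)-w(X),q\rangle\ge-\theta\ell$. Letting $X$ increase and then $\theta\to0$ yields $\langle w(Y)-q,q\rangle\ge0$, that is,
$$\|w(Y)\|^2\ge\|q\|^2+\|w(Y)-q\|^2.$$
By transfinite induction, $\|w(X)\|$ is nondecreasing in $X$. Its first and last values agree, so it is constant. Therefore $w(Y)=q$ at every such cut $Y$, and a second transfinite induction shows that $w$ is constant.

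(iv) By (3.7), $\ell=0$, and (P2) applies.

(v) Weak and strong limits now coincide, so every $w(X)$ has norm $d$. Together with (P1) and (P3), this gives the following rule for cuts $X\subset Y$:
$$w(i)=w(X)\text{ for all }i\in Y\setminus X\quad\Longrightarrow\quad w(Y)=w(X).\tag{3.8}$$
By transfinite induction, $w(Y)=w(X)$ whenever $Y\setminus X$ is well ordered. For each $i$, one of $X_i$ and $\Gamma\setminus X_i$ is well ordered, since otherwise $\Gamma$ would contain $\omega^*+\omega^*$. Hence $w(i)=w(\emptyset)$ or $w(i)=w(\Gamma)$.

(vi) Each $Z_i$ contains $0$ and is therefore a linear subspace. So (P3) applies to $-q$ as well as to $q$. It follows that the function $\Gamma\setminus X\mapsto w(X)$ on the cuts of $\Gamma^*$ also has properties (P1)–(P4). The arguments for (i) and (iii) apply to this function.

(vii) As in (vi), the rule (3.8) holds for both $\Gamma$ and $\Gamma^*$. Adjoin to $\Gamma$ a least and a greatest element, each carrying the identity mapping. The value of $w$ at both is $x$.

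Call two elements equivalent if $i\mapsto w(i)$ is constant on the closed interval between them. The classes are intervals. Suppose that two distinct classes are adjacent, and let $X$ be the cut between them. By (3.8), $w(X)$ equals the value on the lower class. By the reversed rule, it equals the value on the upper class. The two classes then coincide, a contradiction.

So if there were more than one class, the classes would be densely ordered, and suitable representatives would form a copy of $\mathbb Q$ in $\Gamma$. Hence there is only one class.

*Step 4. $x\in\Omega$.*

Step 3 and (P1) give $x\in\bigcap_iZ_i$ and $v_n\rightharpoonup x$. By (3.5) and Lemmas 2.1 and 2.3, $x\in\bigcap_k\operatorname{Fix}(T_k)$. Lemma 2.3, applied to $\{v_n\}$ and $\{x_n\}$, gives $Qx=x$, so $Tx=x$.

Finally, for $y\in C$ we have $\langle\bar y_n-v_n+\nu_nAv_n,y-\bar y_n\rangle\ge0$. By (3.5), (C2) and monotonicity,
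$$\langle Ay,y-x\rangle\ge\lim\langle Av_n,y-v_n\rangle\ge0.$$
Replace $y$ by $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. This gives $x\in\mathrm{VI}(C,A)$. $\square$

For the counterexamples a simple instance of (3.1) is enough. Take $C=H$ and closed convex cones $Z_i$. Put $R_i=0$, $B_i=I-P_{Z_i}$ and $\eta_i=r_{i,n}=1$, so that $J_{i,n}=P_{Z_i}$. Each constraint is then also a GMEP with $\Theta=0$ and $\varphi=0$. Choose
$$A=0,\quad T=T_k=F=I,\quad V=S\equiv u,\quad L=\mu=\gamma=1,\quad\xi=\alpha_n=0,$$
$$\nu_n=\delta_n=\tfrac12,\qquad\beta_n=\gamma_n=\sigma_n=\tfrac13.$$
If $\{\epsilon_n\}$ satisfies (C6), then (H1)–(H3) and (C1)–(C7) all hold. We have $\Omega=\bigcap_iZ_i$, $x^*=P_\Omega u$, and
$$x_{n+1}=\epsilon_nu+(1-\epsilon_n)G_nx_n,\qquad G_n=\tfrac13I+\tfrac23\Pi_n.$$
We call this the *projection instance*. We shall assume that
$$\sup_n\Big(\frac1{\epsilon_{n+1}}-\frac1{\epsilon_n}\Big)<\infty,\tag{3.9}$$
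which holds, for example, when $\epsilon_n=(n+1)^{-a}$ with $0<a\le1$.

**Theorem 3.2** *Let $\Gamma$ be countably infinite and let $\{\epsilon_n\}\subset(0,1)$ satisfy (C6) and (3.9). Let $\{m_n\}$ be a nondecreasing unbounded sequence of positive integers. Suppose that one of the following holds:*

- *(a) $\dim H\ge2$, $\limsup m_n\epsilon_n>0$, and $\Gamma$ contains $\mathbb Q$ or $\omega^*+\omega^*$;*
- *(b) $\dim H=\infty$, $\limsup m_n\epsilon_n>0$, and $\Gamma$ contains $\omega^*+\omega$ or $\omega+1+\omega^*$;*
- *(c) $\dim H=\infty$, $\limsup m_n\epsilon_n=\infty$, and $\Gamma$ contains $\omega^2$ or $(\omega^2)^*$.*

*Then there are an enumeration $i_1,i_2,\dots$ of $\Gamma$ and a projection instance with $\Gamma_n=\{i_1,\dots,i_{m_n}\}$ such that, for every $x_1$, the sequence $\{x_n\}$ fails to converge strongly to $x^*$. Each $Z_i$ can be taken to be $H$ or a hyperplane, except that the construction for $\omega^*+\omega^*$ also uses half-spaces.*

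*Proof* One of the sets $Z_i$ will be $u^\perp$, so that $x^*=0$.

*Step 1. An obstruction to convergence.*

Suppose that there are finite intervals $\mathcal N_j\subset\mathbb N$ with $\min\mathcal N_j\to\infty$, vectors $h_j$, and positive constants $c_0,K_0,K_1$ such that
$$\sum_{n\in\mathcal N_j}\epsilon_n\ge c_0,\quad\|h_j\|\le K_0,\quad\langle u,h_j\rangle=1,\quad\|\Pi_nh_j-h_j\|\le K_1\epsilon_n\ \ (n\in\mathcal N_j).\tag{3.10}$$
We claim that $x_n\not\to0$.

Assume the contrary. The mappings $G_n$ are nonexpansive and positively homogeneous, so $G_nx_n\to0$. With $t=1/(2K_0K_1)$ and $n\in\mathcal N_j$, we have
$$\|G_nx_n-th_j\|\le\|x_n-th_j\|+tK_1\epsilon_n.$$
Since $x_{n+1}=G_nx_n+\epsilon_n(u-G_nx_n)$, it follows that
$$\begin{aligned}\|x_{n+1}-th_j\|^2&\le\|x_n-th_j\|^2+\epsilon_n\big(2t^2K_0K_1-2t+o(1)\big)\\&=\|x_n-th_j\|^2-\epsilon_n(t-o(1)),\end{aligned}$$
uniformly for $n\in\mathcal N_j$ as $j\to\infty$. For large $j$, the squared distance to $th_j$ thus drops by at least $tc_0/2$ over $\mathcal N_j$. But it equals $t^2\|h_j\|^2+o(1)$ at both ends. This contradiction proves the claim.

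*Step 2. Sweeps with approximate fixed points.*

Let $\Delta\subset\Gamma$ have one of the six types in the statement. In case (a), let $E$ be the span of two orthonormal vectors $f_1,f_2$. In cases (b) and (c), let $E$ be the algebraic span of an orthonormal family $f_1,f_2,\dots,e_1,e_2,\dots$.

For each type we shall specify a *mark* $q_i\in\operatorname{span}\{f_k\}$ for every $i\in\Delta$, an index $i_*\in\Delta$, and a nonzero vector $u\in E$ orthogonal to $q_{i_*}$. A set is *allowed at $i$* if it contains $q_i$ and is either $H$ or a hyperplane with normal in $E$. For the type $\omega^*+\omega^*$, closed half-spaces that contain $q_i$ and are bounded by a hyperplane with normal in $E$ are also allowed. In particular, $u^\perp$ is allowed at $i_*$.

A *partial system* $\mathcal P$ assigns allowed sets to finitely many indices of $\Delta$. Its sweep is the ordered product of the corresponding projections.

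**Claim.** For every partial system $\mathcal P$ there is $K(\mathcal P)>0$ with the following property. For all sufficiently large real $m$, the system can be extended by at most $m$ new indices so that the resulting sweep $\Pi$ and some vector $h$ satisfy
$$\|h\|\le K_0,\qquad\langle u,h\rangle=1,\qquad\|\Pi h-h\|\le K(\mathcal P)/m.\tag{3.11}$$
The constant $K_0$ is independent of $\mathcal P$. In cases (a) and (b), so is $K(\mathcal P)$.

We call the indices of $\mathcal P$ *old*. Since projections are nonexpansive, the total error of a sweep is at most the sum of the errors of its successive parts.

*Type $\mathbb Q$.* Identify $\Delta$ with $\mathbb Q\cap(0,1)$. Put
$$q_t=\cos(2\pi t)f_1+\sin(2\pi t)f_2,\qquad i_*=\tfrac14,\qquad u=h=f_1.$$
The unique hyperplane allowed at $t$ projects $E$ onto $\mathbb Rq_t$. With $k=\lfloor m\rfloor$, assign this hyperplane to one new index in each interval $((j-1)/k,j/k)$, $1\le j\le k$.

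Let $t_1<\dots<t_l$ be all the indices now carrying hyperplanes, and put $t_0=0$. Then $t_j-t_{j-1}\le2/k$ and $1-t_l\le1/k$. We have $\Pi h=\chi q_{t_l}$, where $\chi=\prod_j\cos(2\pi(t_j-t_{j-1}))$, and
$$1-\chi\le2\pi^2\sum_j(t_j-t_{j-1})^2\le4\pi^2/k.$$
Hence $\|\Pi h-h\|\le(4\pi^2+2\pi)/k$.

*Type $\omega^*+\omega^*$.* Mark the first copy with $f_2$ and the second with $f_1$. Take $i_*$ in the first copy, and put $u=h=f_1$ and $k=\lfloor m/2\rfloor$. In the first copy, choose $k$ new indices before all its old ones. Assign to them, in increasing order, the half-spaces
$$\{y:\langle y,-\sin\theta_j\,f_1+\cos\theta_j\,f_2\rangle\ge0\},\qquad\theta_j=\frac{j\pi}{2k},\quad1\le j\le k.$$
They contain $f_2$. Their projections carry $f_1$ to $\cos^k(\pi/(2k))f_2$, which is within $\pi^2/(8k)$ of $f_2$. The old projections in this copy fix $f_2$. Do the same in the second copy with $f_1$ and $f_2$ interchanged. Then $\|\Pi h-h\|\le\pi^2/(4k)$.

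For the remaining types, choose $e\in\{e_1,e_2,\dots\}$ orthogonal to all old normals. An old projection with index $i$ then fixes $q_i+te$ for every real $t$. To *move* $a$ to $b$ will mean to assign the hyperplanes of Lemma 2.8 to $k$ new indices with a common mark $q$. This is possible when $\|a\|=\|b\|$ and $a-b\perp q$, and its error is at most $\pi^2\|a\|/k$.

*Type $\omega^*+\omega$.* All marks are $0$, the index $i_*$ is arbitrary, and $u=h=f_1$. Put $k=\lfloor m/2\rfloor$. Before all old indices, move $f_1$ to $e$. The old projections fix $e$. After all old indices, move $e$ to $f_1$. The total error is at most $2\pi^2/k$.

*Type $\omega+1+\omega^*$.* Let $i_*$ be the middle element, with mark $f_1+f_2$. All other marks are $f_1$. Put
$$u=f_1-f_2,\qquad h=f_1+e,\qquad k=\lfloor m/2\rfloor.$$
The old projections in both infinite parts fix $h$. In the first part, after its old indices, move $h$ to $f_1+f_2$. The middle projection fixes this point. In the last part, before its old indices, move $f_1+f_2$ back to $h$. The total error is at most $2\sqrt2\pi^2/k$.

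*Type $\omega^2$.* Call the successive copies of $\omega$ rows $1,2,\dots$. All indices in row $l$ receive the same mark $q_l$, defined as follows.

Put $q_1=f_1$, $l_1=1$ and $l_{s+1}=l_s+2^s$. From row $l_s$ to row $l_{s+1}$, turn the mark from the direction $f_s$ to the direction $f_{s+1}$ in $2^s$ equal angles $\theta_s=\pi2^{-s-1}$. At each turn, divide its length by $\cos\theta_s$. Then
$$q_{l+1}-q_l\perp q_l,\qquad q_{l_s}\in\mathbb Rf_s,\qquad\|q_l\|\le K_0:=\prod_{s\ge1}(\cos\theta_s)^{-2^s}<\infty.$$
Take $i_*$ in row $l_2$, and put $u=f_1$.

Choose $s$ so that all old indices lie in rows before $l_s$. Put
$$\hat q_l=q_l+(K_0^2-\|q_l\|^2)^{1/2}e,\qquad h=\hat q_1,\qquad k=\lfloor m/l_s\rfloor.$$
All the vectors $\hat q_l$ have norm $K_0$. In each row $l<l_s$ the old projections fix $\hat q_l$. After them, move $\hat q_l$ to $\hat q_{l+1}$, which is possible because the difference is orthogonal to $q_l$. Finally, in row $l_{s+1}$ move $\hat q_{l_s}$ to $\hat q_1$, which is possible because both vectors are orthogonal to $f_{s+1}$.

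There are $l_s$ moves, so for large $m$
$$\|\Pi h-h\|\le l_s\pi^2K_0/k\le2\pi^2K_0l_s^2/m.$$

*Type $(\omega^2)^*$.* Use the preceding construction in the reversed order. By the second estimate of Lemma 2.8, the sweep runs through the same points backwards with the same error bound. This completes the proof of the claim.

*Step 3. The enumeration.*

Fix an auxiliary enumeration of $\Gamma$. We build the list $i_1,i_2,\dots$ in stages and assign $Z_i$ when $i$ is listed. Begin with $i_1=i_*$ and $Z_{i_*}=u^\perp$. In cases (a) and (b), choose $c_1>0$ with $c_1K(\mathcal P)<\limsup m_n\epsilon_n$; recall that $K(\mathcal P)$ is then a constant. In case (c), put $c_1=1$.

At stage $j$, first append the earliest unlisted element of the auxiliary enumeration, with the set $H$. Let $\mathcal P$ be the partial system formed by the listed indices that belong to $\Delta$. Choose $n_j\ge j$ such that

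- $m_{n_j}$ is at least twice the present length of the list;
- the claim applies with $m=m_{n_j}/2$;
- $m_{n_j}\epsilon_{n_j}\ge c_1K(\mathcal P)$.

Append the new indices supplied by the claim, and let $h_j$ be the corresponding vector. Put
$$\mathcal N_j=\{n_j,\dots,n_j+\lfloor1/\epsilon_{n_j}\rfloor\}.$$
End the stage by appending further indices, with the set $H$, until the list has at least $m_{\max\mathcal N_j}$ entries.

This procedure enumerates $\Gamma$. For every $n\in\mathcal N_j$, the mapping $\Pi_n$ is the sweep in (3.11), so
$$\|\Pi_nh_j-h_j\|\le2\epsilon_{n_j}/c_1.$$
Let $K_2\ge0$ bound the supremum in (3.9). Then $\epsilon_n\ge\epsilon_{n_j}/(1+K_2)$ on $\mathcal N_j$. Thus (3.10) holds with $c_0=1/(1+K_2)$ and $K_1=2(1+K_2)/c_1$, and Step 1 finishes the proof. $\square$

Fix $H$, $\Gamma$, $\{m_n\}$ and $\{\epsilon_n\}$. Call algorithm (3.1) *universally convergent* if $x_n\to x^*$ for every enumeration of $\Gamma$ with $\Gamma_n=\{i_1,\dots,i_{m_n}\}$, every $x_1$, and all data and remaining parameters satisfying (H1)–(H3) and (C1)–(C7). The affine version of this property considers only data for which every $Z_i$ is an affine subspace.

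**Theorem 3.3** *Let $\dim H\ge2$, and let $\Gamma$ be a countably infinite linear order. Let $\{m_n\}$ be nondecreasing and unbounded, and let $\{\epsilon_n\}$ satisfy (C6) and (3.9). Then universal convergence holds as shown in the table.*

| Setting | Always | If and only if $\sup m_n\epsilon_n<\infty$ | If and only if $m_n\epsilon_n\to0$ |
|---|---|---|---|
| $\dim H=\infty$ | ordinals below $\omega^2$; $k+\omega^*$ with $k$ finite; $\omega+\omega^*$ | ordinals $\ge\omega^2$ | all other orders |
| $\dim H=\infty$, affine | ordinals below $\omega^2$ and their reverses; $\omega+\omega^*$ | ordinals $\ge\omega^2$ and their reverses | all other orders |
| $\dim H<\infty$ | orders not containing $\omega^*+\omega^*$ | none | all other orders |
| $\dim H<\infty$, affine | orders not containing $\mathbb Q$ | none | all other orders |

*Proof* All sufficiency statements are contained in Theorem 3.1. Necessity in the last two rows is Theorem 3.2(a). Necessity of $\sup m_n\epsilon_n<\infty$ in the first two rows is Theorem 3.2(c).

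By Lemma 2.6, an order in the last column of the second row contains $\omega^*+\omega$ or $\omega+1+\omega^*$. Hence Theorem 3.2(b) applies.

The same argument covers the last column of the first row, unless $\Gamma^*$ is well ordered. In that event $\Gamma^*$ is an infinite ordinal not of the form $\omega+k$. So $\Gamma$ contains $\omega^*+\omega^*$, and Theorem 3.2(a) applies. $\square$

We now return to the two families of [1].

**Corollary 3.1** *Assume (H1)–(H3) and (C1)–(C6) for an infinite sequence of GMEPs and an infinite sequence of variational inclusions. Let the $n$th sweep apply the first $M_n$ equilibrium steps and then the first $N_n$ inclusion steps, where $M_n,N_n\to\infty$.*

- *(a) If both families are run forwards, as in [1], then $x_n\to x^*$.*
- *(b) If only the second family is run backwards, then $x_n\to x^*$ under (C7).*
- *(c) If only the first family is run backwards, then $x_n\to x^*$ under (C7) when $\dim H<\infty$. This can fail in every infinite-dimensional $H$.*
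- *(d) If both families are run backwards, convergence to $x^*$ can fail in $\mathbb R^2$.*

*The failures occur under (C7), with $M_n=N_n=n$ and $\epsilon_n=1/(n+1)$.*

*Proof* The four order types are $\omega+\omega$, $\omega+\omega^*$, $\omega^*+\omega$ and $\omega^*+\omega^*$. The positive statements are Theorem 3.1(i), (ii) and (v).

For the last two types, the constructions in Theorem 3.2 use equally many new indices in each family. They require only that these have larger labels than the old indices of that family. We may therefore take $i_*$ to be the first GMEP and always list the next unused labels, in pairs. The enumeration then alternates between the families, and $m_n=2n$ gives the stated examples. $\square$

**Remark 3.1** Theorem 3.1(i) contains [1, Theorem 3.1] and uses the same conditions (C1)–(C6). It allows any finite number of infinite families, swept in succession and growing at arbitrary rates. It assumes neither that $\{Sx_n\}$ is bounded nor that $\|x_n-x_{n+1}\|\to0$. By Theorem 3.2(c), the bound $\omega^2$ cannot be raised in any infinite-dimensional space, even for projections onto hyperplanes.

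**Remark 3.2** The second inequality in (C7) cannot be omitted from Theorem 3.1(ii). In $\mathbb R^2$, let $Q$ be the reflection interchanging $f_1$ and $f_2$. Then $T=2Q-I$ is a $\frac12$-strict pseudocontraction, and $\gamma_n=\sigma_n=\frac13$ gives equality in (C3). With this $T$ in the projection instance, $G_n=\frac13I+\frac23Q\Pi_n$.

Take $\Gamma$ of type $\omega^*$ and use only the first copy in the construction for $\omega^*+\omega^*$. The sweep carries $f_1$ close to $f_2$, and $Q$ carries it back. The proof of Theorem 3.2 then applies with $Q\Pi_n$ in place of $\Pi_n$. For example, convergence fails with $m_n=n$ and $\epsilon_n=1/(n+1)$.
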